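# ERROR BOUNDS FOR LINEARLY PERTURBED CONVEX GENERALIZED EQUATIONS IN BANACH SPACES AND THE CRITICAL NUMBER OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one arbitrarily small linear perturbation can give a convex generalized equation with values in $\mathbb R^m$ an error bound, on bounded subsets of the constraint set, for all right-hand sides at once. No constraint qualification is assumed. In infinite dimensional Hilbert spaces this is always possible with Hölder order $1/4$ when $m=2$, and that order is optimal. For $m=3$ no Hölder order can be guaranteed, and for $m\ge4$ no error bound of any kind can be guaranteed. More generally, for $\ell^p$ and $L^p[0,1]$ with $1<p<\infty$, the orders that can be guaranteed are exactly the positive numbers not exceeding $1-(m+1)(r-1)/(2r)$, where $r=\max\{p,2\}$. In $\ell^p$, an error bound with some modulus is generic if $m<(p+1)/(p-1)$, and it can fail for every surjective perturbation if $m>(p+1)/(p-1)$. For non-Hölder moduli the case of equality is left open. We also show that no separable infinite dimensional Banach space guarantees an order above $1/4$ for two equations, or any Hölder order for three.

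**Key words.** *metric subregularity, error bound, generalized equation, variational principle, asymptotic smoothness, shadow system*

**AMS subject classifications.** *90C31, 90C25, 49J53, 46B20, 52A20*

**1. Introduction.** Let $X$ be a real Banach space, $A\subset X$ a closed convex set and $F:X\to2^{\mathbb R^m}$ a multifunction with closed convex graph. For a bounded linear operator $\Lambda\in L(X,\m\mathbb R^m)$ and $b\in\mathbb R^m$, consider

$$b\in F(x)+\Lambda x\quad\text{subject to }x\in A, \tag{GEC$_\Lambda$}$$

with solution set $S_\Lambda(b)$. We say that (GEC$_\Lambda$) has a *uniform error bound* if for each $R>0$ there is a nondecreasing function $\varphi$, with $\varphi(t)\to0$ as $t\downarrow0$, such that

$$d(x,S_\Lambda(b))\le\varphi\big(d(b,F(x)+\Lambda x)\big) \tag{1.1}$$

whenever $x\in A$, $\|x\|\le R$, $|b|\le R$ and $S_\Lambda(b)$ has a point of norm at most $R$. The bound is *of order* $\alpha>0$ if one can take $\varphi(t)=\tau t^\alpha$, with $\tau$ depending on $R$. This gives Hölder metric subregularity, relative to $A$, at every solution for every right-hand side.

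Zheng and Ng [22] proved that a convex generalized equation is metrically subregular (of order one) exactly when the strong basic constraint qualification holds with a common constant at nearby boundary points of the solution set. From this they obtained an extension of Hoffman's theorem [9] to Banach spaces. The difficulty lies with right-hand sides on the boundary of the range, where the Robinson–Ursescu theorem does not apply and constraint qualifications may fail. Such right-hand sides include optimal values and Pareto values. Hölder bounds are known for them under structural assumptions, for instance for linear matrix inequalities [21], and there are subdifferential criteria in general [11]. But a convex system need not have an error bound of any order, even in the plane.

This leads to the question studied here. *For arbitrary convex data, is there an arbitrarily small $\Lambda$ for which* (GEC$_\Lambda$) *has a uniform error bound?*

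Two classical results suggest that the answer should be yes. For $m=1$ and reflexive $X$, it follows from the linear variational principles [1, 20]. For finite dimensional $X$ and every $m$, it follows, without a rate, from the theorem of Ewald, Larman and Rogers [7] on segments in the boundary of a convex body. Other genericity results concern finite dimensional conic or semialgebraic programs [3, 6, 16], while parametric variational principles [5, 8] let the perturbation depend on the parameter. We know of no earlier result that treats all right-hand sides of two or more equations in the norm of an infinite dimensional space.

The answer turns out to depend on the number of equations. For $X=\ell^2$ it is as follows.

| $m$ | Uniform error bound obtainable for all convex data |
|---|---|
| $1$ | order $1/2$, and no better (classical) |
| $2$ | order $1/4$, and no better |
| $3$ | no Hölder order |
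| $\ge4$ | none, whatever the modulus |

In Section 3 we obtain Hölder bounds by applying a variational principle to the volume of a neighborhood of the range. In Section 4 we show that uniform error bounds are generic when $X$ is separable and reflexive and the modulus of asymptotic smoothness of $X^*$ is $o(t^{(m+1)/2})$. In Section 5 we show that the exponent $(m+1)/2$ and the Hölder orders are sharp. In Section 6 we give an obstruction present in every separable infinite dimensional space, and deduce the classification for $\ell^p$ and $L^p$ (Theorem 6.2).

Several ingredients are borrowed. The convexity of volume along shadow systems is due to Rogers and Shephard [18]. Relating asymptotic smoothness to the dimension of a range space is a theme of Lindenstrauss, Preiss and Tišer [12], who treat differentiability of Lipschitz maps. Section 5 modifies a ball in ever new directions so that little of a finite dimensional section is affected. That idea comes from the nondifferentiability examples of Preiss and Tišer [17], Matoušek and Matoušková [13], and Matoušková [14]. What we add to it is an estimate, valid for every subspace and on the Hölder scale, that matches the positive results.

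**2. Preliminaries.** We write $B_X$ for the closed unit ball of $X$, and $|\cdot|$ and $B^m$ for the Euclidean norm and unit ball of $\mathbb R^m$. We identify $\Lambda$ with its rows $(f_1,\dots,f_m)\in(X^*)^m$. For $z\in\mathbb R^m$ and $\xi\in X^*$, the operator $x\mapsto\xi(x)z$ is denoted by $z\otimes\xi$. A set is *residual* if it contains a dense $G_\delta$ set.

We shall use the following two known results.

LEMMA 2.1 (Stegall [20]). *Let $D$ be a nonempty bounded closed convex subset of a reflexive space and $\Psi:D\to\mathbb R$ a bounded continuous function. Then there are continuous linear functionals $l$ of arbitrarily small norm such that $\Psi+l$ attains its maximum on $D$.*

LEMMA 2.2 (Ewald, Larman and Rogers [7]; see [19, Section 2.3]). *The directions of the nondegenerate segments in the boundary of a compact convex subset of $\mathbb R^{m+1}$ form a null subset of the unit sphere.*

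Lemma 2.2 is trivial for sets with empty interior, since these lie in a hyperplane.

In the rest of this section $X$ is reflexive. Let $G\subset X\times\mathbb R^m$ be nonempty, bounded, closed and convex, hence weakly compact. We write its points as $w=(x,y)$, $w'=(x',y')$, and so on. Put

$$\widehat\Lambda w:=y+\Lambda x,\qquad Q(\Lambda):=\widehat\Lambda(G),$$

so that $Q(\Lambda)$ is compact and convex. For $\delta\ge0$ define

$$\omega_\Lambda(\delta):=\sup\{\|x-x'\|:\ w,w'\in G,\ \widehat\Lambda w'\in\operatorname{bd}Q(\Lambda),\ |\widehat\Lambda w-\widehat\Lambda w'|\le\delta\}. \tag{2.1}$$

We apply this to the nonempty sets among

$$G_k:=\{(x,y):\ x\in A,\ y\in F(x),\ \|x\|\le k,\ |y|\le k\},\qquad k=1,2,\dots.$$

LEMMA 2.3. *If $\omega_\Lambda(\delta)\to0$ as $\delta\downarrow0$ for each nonempty $G_k$, then* (GEC$_\Lambda$) *has a uniform error bound. Moreover, $S_\Lambda(b)$ then has at most one point whenever $b\notin\operatorname{int}(F+\Lambda)(A)$. If $\omega_\Lambda(\delta)=O(\delta^\alpha)$ for each nonempty $G_k$, the bound is of order $\alpha$.*

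*Proof.* Let $w\in G$ and $b\in Q(\Lambda)$. We claim that some $w_1\in G$ satisfies

$$\widehat\Lambda w_1=b\quad\text{and}\quad\|x-x_1\|\le\omega_\Lambda(|\widehat\Lambda w-b|). \tag{2.2}$$

We may assume $\widehat\Lambda w\ne b$. Take the largest $t\ge1$ such that $\widehat\Lambda w+t(b-\widehat\Lambda w)\in Q(\Lambda)$. This is a boundary point, say $\widehat\Lambda w'$ with $w'\in G$. The points $w_1:=w+(w'-w)/t$ and $w_2:=w'+(w-w')/t$ lie in $G$, and

$$\widehat\Lambda w_1=b,\qquad|\widehat\Lambda w_2-\widehat\Lambda w'|=|\widehat\Lambda w-b|,\qquad\|x-x_1\|=\|x_2-x'\|.$$

This proves (2.2).

Now let $x$ and $b$ be as in (1.1), and put $e:=d(b,F(x)+\Lambda x)$. We always have $d(x,S_\Lambda(b))\le2R$, so it suffices to consider $e\le1$. Take $y\in F(x)$ with $|y+\Lambda x-b|=e$, and let $G=G_k$ with $k\ge R+1+\|\Lambda\|R$. Then $(x,y)\in G$ and $b\in Q(\Lambda)$, so (2.2) gives $d(x,S_\Lambda(b))\le\omega_\Lambda(e)$. The uniqueness assertion follows from $\omega_\Lambda(0)=0$. ∎

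**3. Volume of the range and Hölder error bounds.** With $X$ and $G$ as above, let

$$\Phi(\Lambda):=\operatorname{vol}_m\big(Q(\Lambda)+B^m\big).$$

This function is positive, continuous, and bounded on bounded sets. For a unit vector $z$ and $\xi\in X^*$, put

$$\Delta\Phi(\Lambda;z,\xi):=\Phi(\Lambda+z\otimes\xi)+\Phi(\Lambda-z\otimes\xi)-2\Phi(\Lambda).$$

Let $c_m$ be the volume of $B^{m-1}$, with $c_1=1$. The next lemma shows that $\Phi$ detects any single pair admitted in (2.1), wherever on the boundary it occurs.

LEMMA 3.1. *One always has $\Delta\Phi(\Lambda;z,\xi)\ge0$. Let $0<\delta\le1/4$, let $w,w'$ be as in* (2.1)*, and let $z$ be a unit outer normal to $Q(\Lambda)$ at $\widehat\Lambda w'$. If $\xi(x-x')\ge7\delta$, then*

$$\Delta\Phi(\Lambda;z,\xi)\ge c_m\,\delta^{(m+1)/2}. \tag{3.1}$$

*Proof.* Let $\pi$ be the orthogonal projection onto $z^\perp$. The bodies $Q(\Lambda+sz\otimes\xi)+B^m$, $s\in\mathbb R$, have the same image under $\pi$. Over a point $v$ of this image, the body with parameter $s$ is an interval with upper endpoint

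$$u_s(v)=\max\{\langle z,\widehat\Lambda w''+e\rangle+s\,\xi(x''):\ w''\in G,\ e\in B^m,\ \pi(\widehat\Lambda w''+e)=v\}.$$

The constraints do not involve $s$, so $u_s(v)$ is convex in $s$. Likewise the lower endpoint is concave in $s$. By Fubini's theorem,

$$\Delta\Phi(\Lambda;z,\xi)\ge\int(u_1+u_{-1}-2u_0)\,dv, \tag{3.2}$$

and the integrand is nonnegative.

For the second assertion, put $h:=\langle z,\widehat\Lambda w'\rangle$. Then $u_0\le h+1$ and $\langle z,\widehat\Lambda w\rangle\ge h-\delta$. Suppose that $|v-\pi\widehat\Lambda w|\le\sqrt\delta$, so that $|v-\pi\widehat\Lambda w'|\le2\sqrt\delta\le1$. Use $w$ in the formula for $u_1$ and $w'$ in the formula for $u_{-1}$. Since $\sqrt{1-a^2}\ge1-a^2$ for $|a|\le1$, we get

$$u_1(v)\ge(h-\delta)+(1-\delta)+\xi(x),\qquad u_{-1}(v)\ge h+(1-4\delta)-\xi(x').$$

Thus the integrand in (3.2) is at least $\delta$ on an $(m-1)$-dimensional ball of radius $\sqrt\delta$. This gives (3.1). ∎

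For $1<q\le2$, the space $X^*$ is called *$q$-uniformly smooth* if there is $\kappa>0$ such that

$$\|f+g\|^q+\|f-g\|^q\le2\|f\|^q+\kappa\|g\|^q\qquad\forall f,g\in X^*. \tag{3.3}$$

This implies that $X$ is reflexive. Hilbert spaces satisfy (3.3) with $q=2$. For $X=\ell^p$ or $L^p$ with $1<p<\infty$, it holds with $q$ conjugate to $\max\{p,2\}$ (cf. [2]).

THEOREM 3.1. *Suppose that $X^*$ is $q$-uniformly smooth and that*

$$\alpha:=1-\frac{m+1}{2q}>0.$$

*Then, for all closed convex $F$ and $A$, there is a dense set of $\Lambda\in L(X,\mathbb R^m)$ for which* (GEC$_\Lambda$) *has a uniform error bound of order $\alpha$ and has at most one solution for each $b\notin\operatorname{int}(F+\Lambda)(A)$.*

*Proof.* Fix $\Lambda_0=(f_1^0,\dots,f_m^0)$ and $\eta>0$. Put

$$P(\Lambda):=2\eta^{-q}\sum_{i=1}^m\|f_i-f_i^0\|^q,\qquad D:=\{\Lambda:P(\Lambda)\le2\}.$$

For nonempty $G_k$, let $\Phi_k$ be its volume function, and let $\lambda_k:=2^{-k}/\sup_D\Phi_k$. The function $\sum_k\lambda_k\Phi_k$ is continuous on $D$ with values in $[0,1]$. By Lemma 2.1 there is a linear functional $l$, with $|l(\Lambda-\Lambda_0)|\le1/2$ on $D$, such that

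$$\sum_k\lambda_k\Phi_k(\Lambda)-P(\Lambda)+l(\Lambda-\Lambda_0)$$

attains its maximum on $D$. This expression is nonnegative at $\Lambda_0$ and negative where $P=2$. Hence a maximizer $\Lambda$ is interior to $D$.

Choose $t_0>0$ such that $\Lambda\pm z\otimes\xi\in D$ whenever $|z|=1$ and $\|\xi\|\le t_0$. For such $z$ and $\xi$, maximality and (3.3) give

$$\sum_k\lambda_k\,\Delta\Phi_k(\Lambda;z,\xi)\le2\eta^{-q}m\kappa\|\xi\|^q.$$

All the terms are nonnegative by Lemma 3.1. So there are constants $L_k$ with

$$\Delta\Phi_k(\Lambda;z,\xi)\le L_k\|\xi\|^q\qquad\text{whenever }|z|=1,\ \|\xi\|\le t_0. \tag{3.4}$$

Fix $k$ and $\delta\in(0,1/4]$. Let $w,w'\in G_k$ be as in (2.1), with $\ell:=\|x-x'\|>0$. Choose $\xi$ with $\xi(x-x')=7\delta$ and $\|\xi\|=7\delta/\ell$. Either $\|\xi\|>t_0$, in which case $\ell<7\delta/t_0$, or (3.1) and (3.4) yield

$$c_m\delta^{(m+1)/2}\le L_k(7\delta/\ell)^q.$$

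In both cases $\ell\le\tau_k\delta^\alpha$, with $\tau_k$ independent of $w,w'$ and $\delta$. Lemma 2.3 now applies, and $\eta$ was arbitrary. ∎

For two equations in a Hilbert space, this is a variational principle that covers all levels of a constraint with one perturbation. It includes the least feasible level, at which Slater's condition fails.

COROLLARY 3.1. *Let $A$ be a bounded closed convex subset of a Hilbert space $X$, and let $g_1,g_2$ be proper lower semicontinuous convex functions on $X$. There are $f_1,f_2\in X^*$ of arbitrarily small norm with the following property. Whenever*

$$v(\beta):=\inf\{(g_1+f_1)(x):\ x\in A,\ (g_2+f_2)(x)\le\beta\}$$

*is finite, it is attained at a unique point $a_\beta$, and*

$$\|x-a_\beta\|\le\tau\Big([(g_1+f_1)(x)-v(\beta)]_++[(g_2+f_2)(x)-\beta]_+\Big)^{1/4}\qquad\forall x\in A.$$

*One constant $\tau$ serves for all $(v(\beta),\beta)$ in a given bounded set.*

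*Proof.* Attainment follows from weak compactness. Apply Theorem 3.1 with $m=q=2$ and $F(x)=\{y:g_1(x)\le y_1,\ g_2(x)\le y_2\}$. The point $(v(\beta),\beta)$ is not interior to $(F+\Lambda)(A)$. ∎

**4. Asymptotic smoothness and generic error bounds.** Since $q\le2$ in (3.3), Theorem 3.1 covers at most two equations. If no rate is required, smoothness is needed only along weakly null sequences. We use the modulus of asymptotic smoothness of $X^*$ in the form

$$\bar\rho(t):=\sup\Big\{\limsup_n\|f+t\xi_n\|-1:\ f,\xi_n\in B_{X^*},\ \xi_n\to0\text{ weakly}\Big\}.$$

For $X^*=\ell^q$ with $1<q<\infty$, one has $\bar\rho(t)=(1+t^q)^{1/q}-1\le t^q/q$.

Any $f\in X^*$ is the sum of a point of $B_{X^*}$ and a vector of norm $d(f,B_{X^*})$. Hence, for weakly null $\xi_n\in B_{X^*}$,

$$\limsup_n d(f+t\xi_n,B_{X^*})\le d(f,B_{X^*})+\bar\rho(t). \tag{4.1}$$

THEOREM 4.1. *Let $X$ be separable and reflexive, and suppose that $\bar\rho(t)=o(t^{(m+1)/2})$ as $t\downarrow0$. Then, for all closed convex $F$ and $A$,* (GEC$_\Lambda$) *has a uniform error bound for a residual set of $\Lambda\in L(X,\mathbb R^m)$.*

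*Proof.* By Lemma 2.3 and Baire's theorem, it suffices to fix $G$ and show that $\omega_\Lambda(\delta)\to0$ for a residual set of $\Lambda$. The weak topology on $G$ is compact and metrizable. By passing to a limit of unit outer normals, one sees that

$$\Lambda_n\to\Lambda,\ \ w_n\to w\text{ weakly in }G,\ \ \widehat\Lambda_nw_n\in\operatorname{bd}Q(\Lambda_n)\ \Longrightarrow\ \widehat\Lambda_nw_n\to\widehat\Lambda w\in\operatorname{bd}Q(\Lambda). \tag{4.2}$$

We first deal with uniqueness. For $\xi\in X^*$ and $\varepsilon>0$, let $U(\xi,\varepsilon)$ consist of all $\Lambda$ such that

$$w,w'\in G,\ \ \widehat\Lambda w=\widehat\Lambda w'\in\operatorname{bd}Q(\Lambda)\ \Longrightarrow\ |\xi(x-x')|<\varepsilon.$$

This set is open by (4.2). To see that it is dense, fix $\Lambda$ and let $K:=\{(\widehat\Lambda w,\xi(x)):w\in G\}\subset\mathbb R^{m+1}$. For $v\in\mathbb R^m$, the set $Q(\Lambda+v\otimes\xi)$ is the image of $K$ under the open map $(y,s)\mapsto y+sv$. So if $\Lambda+v\otimes\xi\notin U(\xi,\varepsilon)$, then $\operatorname{bd}K$ contains a segment parallel to $(-v,1)$. By Lemma 2.2 this happens only for a null set of $v$.

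We next deal with norm convergence. Let $W_\varepsilon$ consist of all $w\in G$ such that every weak neighborhood of $w$ in $G$ contains two points whose $X$-components are more than $\varepsilon$ apart. This set is weakly closed. By (4.2),

$$O_\varepsilon:=\{\Lambda:\ \widehat\Lambda(W_\varepsilon)\cap\operatorname{bd}Q(\Lambda)=\emptyset\}$$

is open. We claim that it is dense.

Fix $\Lambda_0=(f_i^0)$ and $\eta>0$. Put $D:=\{\Lambda:\max_i\|f_i-f_i^0\|\le3\eta\}$, $L:=\sup_D\Phi$ and

$$P(\Lambda):=(L+1)\sum_{i=1}^md\big(\eta^{-1}(f_i-f_i^0),B_{X^*}\big).$$

By hypothesis we can choose $t\in(0,\eta)$ so small that $\delta:=\varepsilon t/35$ and $\theta:=c_m\delta^{(m+1)/2}/4$ satisfy

$$\delta\le1/4,\qquad m(L+1)\bar\rho(t/\eta)<\theta<1. \tag{4.3}$$

Take $\Lambda\in D$ with $(\Phi-P)(\Lambda)>\sup_D(\Phi-P)-\theta$. The supremum is nonnegative, so $P(\Lambda)<L+1$. Therefore $\|f_i-f_i^0\|<2\eta$ for all $i$.

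Suppose that $\Lambda\notin O_\varepsilon$. Take $w\in W_\varepsilon$ with $\widehat\Lambda w\in\operatorname{bd}Q(\Lambda)$, and let $z$ be a unit outer normal there. There are $w_n\in G$ converging weakly to $w$, and $g_n\in B_{X^*}$, such that $g_n(x_n-x)>\varepsilon/2$. Passing to a subsequence, assume that $g_n\to g$ weakly. Then $\xi_n:=(g_n-g)/2$ is weakly null in $B_{X^*}$. For large $n$,

$$t\xi_n(x_n-x)\ge t\varepsilon/5=7\delta\quad\text{and}\quad|\widehat\Lambda w_n-\widehat\Lambda w|\le\delta.$$

Lemma 3.1 gives $\Delta\Phi(\Lambda;z,t\xi_n)\ge4\theta$. On the other hand, $\Lambda\pm z\otimes t\xi_n\in D$. So the choice of $\Lambda$, (4.1) and (4.3) give

$$\limsup_n\Delta\Phi(\Lambda;z,t\xi_n)\le2\theta+2m(L+1)\bar\rho(t/\eta)<4\theta.$$

This contradiction proves the claim.

Finally, let $\{\zeta_j\}\subset X^*$ separate the points of $X$, and let $\Lambda$ belong to all the sets $U(\zeta_j,1/k)$ and $O_{1/k}$. Suppose that $\omega_\Lambda(\delta)\not\to0$. Then there are $k$ and $w_n,w_n'\in G$ with

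$$\widehat\Lambda w_n'\in\operatorname{bd}Q(\Lambda),\qquad\widehat\Lambda w_n-\widehat\Lambda w_n'\to0,\qquad\|x_n-x_n'\|>1/k.$$

We may assume that these sequences have weak limits $w$ and $w'$. Then $\widehat\Lambda w=\widehat\Lambda w'\in\operatorname{bd}Q(\Lambda)$. Hence $x=x'$, and so $w=w'$. It follows that $w\in W_{1/k}$, contradicting $\Lambda\in O_{1/k}$. ∎

**5. Sharpness of the orders and of the number of equations.** Throughout this section $1<p<\infty$, $q$ is conjugate to $p$, and

$$\alpha^*:=1-\frac{m+1}{2q}.$$

The counterexamples have $F\equiv\{0\}$, so that $S_\Lambda(b)=\{x\in A:\Lambda x=b\}$.

Let $\{e_k\}$ be the usual basis of $\ell^p$, and write $f(k)$ for the coordinates of $f\in\ell^q$. Fix a sequence $\{x_k\}$ in $\ell^p$ with

$$\|x_k\|<1,\qquad x_k\in\operatorname{span}\{e_i:i<k\}, \tag{5.1}$$

such that every point of $B_{\ell^p}$ is the norm limit of a subsequence of $\{x_{2k}\}$. On the unit sphere $S_E$ of an $m$-dimensional space $E$ we use the measure $\mu(W):=\operatorname{vol}_m([0,1]W)$.

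LEMMA 5.1. *Let $E\subset\ell^q$ be an $m$-dimensional subspace and let $s>2q/(m+1)$. For almost every $f\in S_E$, only finitely many $k$ satisfy*

$$1-|\langle f,x_k\rangle|\le|f(k)|^s. \tag{5.2}$$

*Proof.* Choose $m$ coordinates that are linearly independent on $E$. Up to a null set, $S_E$ is a countable union of relatively open sets on each of which these coordinates have fixed signs and are bounded away from zero. Fix one such set $U$. The positive constants $c,C$ below depend only on $E$, $U$ and $q$.

The function $|t|^q$ is convex, and it is strongly convex on compact intervals not containing $0$. Summing over coordinates gives

$$1-\|(f+g)/2\|^q\ge c\|f-g\|^2\qquad\forall f,g\in U.$$

So for $0<d\le1$, the set $\{f\in U:|\langle f,x_k\rangle|\ge1-d\}$ is a union of two sets of diameter at most $C\sqrt d$. Hence

$$\mu\{f\in U:\ |\langle f,x_k\rangle|\ge1-d\}\le Cd^{(m-1)/2}. \tag{5.3}$$

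Put $a_i:=\max_{f\in S_E}|f(i)|$ and $\nu_k(f):=(\sum_{i\ge k}|f(i)|^q)^{1/q}$. Expanding in a basis of $E$ shows that

$$\sum_{i\ge k}a_i^q\le C\max_{f\in S_E}\nu_k(f)^q<\infty. \tag{5.4}$$

By the assumption on $s$, there is $\theta\in(0,s)$ with $\theta+s(m-1)/2>q$. For $t\in(0,1]$, let $N_t$ be the set of $f\in U$ satisfying (5.2) for some $k$ with $t/2<|f(k)|\le t$. Let $n$ be the least index with $\sum_{i\ge n}a_i^q\le t^\theta$. We estimate $\mu(N_t)$ by treating $k\ge n$ and $k<n$ separately.

At most $2^qt^{\theta-q}$ indices $k\ge n$ have $a_k>t/2$. By (5.3), they contribute measure at most $Ct^{\theta-q+s(m-1)/2}$.

Suppose that $f\in N_t$ comes from an index $k<n$. By (5.1) and (5.2), the part of $f$ in the first $k-1$ coordinates has norm at least $1-t^s$. Thus

$$\nu_{n-1}(f)^q\le\nu_k(f)^q\le qt^s.$$

By (5.4) and the minimality of $n$, we have $\max_{S_E}\nu_{n-1}\ge ct^{\theta/q}$. The Hahn–Banach theorem gives a linear functional $l$ on $E$, independent of $f$, with $|l|\le\nu_{n-1}$ and $\|l\|\ge ct^{\theta/q}$. All such $f$ therefore lie in one symmetric slab of width $Ct^{(s-\theta)/q}$.

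Consequently,

$$\mu(N_t)\le Ct^{\theta-q+s(m-1)/2}+Ct^{(s-\theta)/q}.$$

Both exponents are positive. By the Borel–Cantelli lemma, almost every $f\in U$ lies in only finitely many of the sets $N_{2^{-j}}$. Since $f(k)\to0$, and (5.2) is impossible when $f(k)=0$, the result follows. ∎

For $\alpha\in[0,1)$ and $\varepsilon\in(0,1]$, define

$$V_k:=\{\pm(1-\delta)x_k\pm\varepsilon\delta^\alpha e_k:\ 0\le\delta\le1\},\qquad V:=B_{\ell^p}\cup\bigcup_kV_k,$$

with independent signs and $0^0=1$. Let $D(\alpha,\varepsilon)$ be the closed convex hull of $V$. By the *$f$-face* of a set we mean the set of maximizers of $f$ on it. For a unit vector $f\in\ell^q$, the $f$-face of $B_{\ell^p}$ is a single point $x_f$.

LEMMA 5.2. *Let $s=1/(1-\alpha)$, and let $f\in\ell^q$ be a unit vector satisfying* (5.2) *for only finitely many $k$. Then the $f$-face of $D(\alpha,\varepsilon)$ is norm compact for every $\varepsilon\in(0,1]$, and it equals $\{x_f\}$ for all sufficiently small $\varepsilon$.*

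*Proof.* Put $g_k:=1-|\langle f,x_k\rangle|\in(0,1]$. For $v\in V_k$ with parameter $\delta$, let $\gamma:=\max\{\delta,g_k\}$. Then

$$\langle f,v\rangle\le(1-\delta)(1-g_k)+\varepsilon\delta^\alpha|f(k)|\le1-\gamma+\varepsilon\gamma^\alpha|f(k)|.$$

Hence $f<1$ on $V_k$ whenever $\varepsilon|f(k)|<g_k^{1-\alpha}$. This condition holds for all but finitely many $k$, and for all $k$ if $\varepsilon$ is small.

Each $V_k$ is compact and $e_k\to0$ weakly, so $V$ is weakly compact. By the Krein–Milman theorem and Milman's converse, the $f$-face of $D(\alpha,\varepsilon)$ is the closed convex hull of its intersection with $V$. Since $f\ge1$ on this face, the intersection lies in the union of $\{x_f\}$ and finitely many $V_k$. For small $\varepsilon$ no $V_k$ is needed. ∎

THEOREM 5.1. *Let $X$ be a separable Banach space containing unit vectors $u_k$ such that, for some $M>0$ and all finitely supported scalar sequences,*

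$$\Big\|\sum_kt_ku_k\Big\|\le M\Big(\sum_k|t_k|^p\Big)^{1/p}. \tag{5.5}$$

*Then there is a weakly compact convex set $A\subset X$ with the following property. For every surjective $\Lambda\in L(X,\mathbb R^m)$, almost every $z\in\mathbb R^m$ and every maximizer $a$ of $\langle z,\Lambda\,\cdot\rangle$ on $A$, any nondecreasing $\varphi$ such that*

$$d(x,S_\Lambda(\Lambda a))\le\varphi(|\Lambda x-\Lambda a|)\quad\text{for all }x\in A\text{ close to }a \tag{5.6}$$

*satisfies*

$$\liminf_{t\downarrow0}\varphi(t)/t^\alpha>0\qquad\text{whenever }\alpha\ge0\text{ and }\alpha>\alpha^*. \tag{5.7}$$

*Thus no error bound of order greater than $\alpha^*$ holds at $a$. If $m>2q-1$, then $\varphi(t)$ cannot tend to $0$. When $X=\ell^p$, the set $A$ can be taken to be the unit ball of an equivalent norm.*

*Proof.* Let $\{v_k\}$ be dense in $B_X$. Define $T:\ell^p\to X$ by $Te_{2k}=u_k$ and $Te_{2k-1}=2^{-k}v_k$. By (5.5), $T$ is bounded, and it has dense range. When $X=\ell^p$, take the identity instead.

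Let $(\alpha_j,\varepsilon_j)$ enumerate the pairs $(\alpha,1/n)$ in which $n\ge1$ is an integer and $\alpha\in[0,1)$ is rational with $\alpha>\alpha^*$. Put

$$K:=\sum_{j\ge1}2^{-j}D(\alpha_j,\varepsilon_j),\qquad A:=T(K).$$

The set $K$ is convex, symmetric and weakly compact, and $B_{\ell^p}\subset K\subset2B_{\ell^p}$.

Let $\Lambda$ be surjective. Then $\Lambda T$ is surjective, so $E:=(\Lambda T)^*(\mathbb R^m)$ has dimension $m$. The inequality $\alpha_j>\alpha^*$ says that $1/(1-\alpha_j)>2q/(m+1)$. By Lemma 5.1, for almost every $z$, the normalization $f$ of $(\Lambda T)^*z$ satisfies the hypothesis of Lemma 5.2 for all $\alpha_j$. Fix such a $z$.

Let $K_j$ be the $f$-face of $D(\alpha_j,\varepsilon_j)$. The maximizers of $\langle z,\Lambda\,\cdot\rangle$ on $A$ form the norm compact set $T(\sum_j2^{-j}K_j)$. Let $a=T(\sum_j2^{-j}y_j)$, with $y_j\in K_j$, be one of them. Then $S:=S_\Lambda(\Lambda a)$ consists of maximizers, so it is norm compact.

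It suffices to prove (5.7) for rational $\alpha\in[0,1)$ with $\alpha>\alpha^*$. By Lemma 5.2 there is $j$ with $\alpha_j=\alpha$ and $y_j=x_f$. Take even integers $k_n\to\infty$ with $x_{k_n}\to x_f$. For $\lambda\in(0,2^{-j}]$ and $\delta\in(0,1]$, the points

$$a_n:=a+\lambda T\big((1-\delta)x_{k_n}+\varepsilon_j\delta^\alpha e_{k_n}-x_f\big)$$

belong to $A$. Fix $\lambda$ so small that they lie in the neighborhood in (5.6) for all $n$ and $\delta$.

The sequence $\{a_n\}$ converges weakly to $\bar a:=a-\lambda\delta Tx_f$, and $\|a_n-\bar a\|\to\lambda\varepsilon_j\delta^\alpha$. For any $y\in X$, weak lower semicontinuity of the norm gives $\|\bar a-y\|\le\liminf_n\|a_n-y\|$. By the triangle inequality, $\liminf_n\|a_n-y\|\ge\lambda\varepsilon_j\delta^\alpha/2$. Since $S$ is compact,

$$\liminf_nd(a_n,S)\ge\lambda\varepsilon_j\delta^\alpha/2.$$

Also $|\Lambda a_n-\Lambda a|\le c\delta$ for large $n$, where $c:=\|\Lambda T\|+1$. Therefore (5.6) gives $\varphi(c\delta)\ge\lambda\varepsilon_j\delta^\alpha/2$ for all $\delta\in(0,1]$, which proves (5.7). If $m>2q-1$, then $\alpha^*<0$ and we may take $\alpha=0$. ∎

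*Remark* 5.1. The same failure occurs for the inequality system $\Lambda x\le b$, $x\in A$. Choose $z$ with negative components. The solutions for $b=\Lambda a$ are again maximizers of $\langle z,\Lambda\,\cdot\rangle$, and the residual is no larger than before.

*Remark* 5.2. Every infinite dimensional superreflexive space contains unit vectors satisfying (5.5) for some $p>1$ [10]. So in each separable such space, error bounds can fail for all surjective $\Lambda$ once $m$ is large. In a separable space containing $c_0$, such as $C[0,1]$, every $p$ is allowed, and $m=2$ is enough.

**6. Compact counterexamples and the classification.** Theorem 4.1 covers many equations in $\ell^p$ when $p$ is close to $1$. We now show that Hölder bounds nevertheless stop at two equations in every separable infinite dimensional space. We write $P_E$ for the orthogonal projection onto a subspace $E\subset\mathbb R^n$.

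LEMMA 6.1. *Let $m\ge2$ and $\max\{0,(3-m)/4\}<\alpha<1/2$. For each sufficiently small $\delta>0$ and all sufficiently large $n$ (depending on $\delta$), there is a strictly convex body $D\subset2B^n$ with the following property. For every $m$-dimensional subspace $E$ there are $x,y\in D$ such that $y$ maximizes a nonzero element of $E$ on $D$ and*

$$|P_E(x-y)|\le5\delta,\qquad|x-y|\ge\delta^\alpha/4.$$

*Proof.* Put $\varepsilon:=\delta^\alpha$ and $\sigma:=\sqrt{1-\varepsilon^2}$. Assume that $\delta$ is so small that $\varepsilon<1/2$ and $\delta<\varepsilon^2/16$. Below, $C$ denotes constants depending only on $m$.

Choose $N:=\lceil\varepsilon^{-n}\rceil$ independent uniform points on the unit sphere of $\mathbb R^n$. Call them vertices, and let $K$ be their convex hull. For one vertex $v$, the variable $|P_Ev|^2$ has the beta distribution with parameters $m/2$ and $(n-m)/2$. So for fixed $t\in(0,1)$, as $n\to\infty$,

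$$\mathbb P(|P_Ev|\ge t)=(1-t^2)^{n/2}e^{o(n)}. \tag{6.1}$$

The same formula holds for $\mathbb P(\langle f,v\rangle\ge t)$ when $|f|=1$. We claim that the following hold with probability tending to one.

(a) $K\supset(\sigma-2\delta)B^n$.

(b) For every $E$ and every $d=2^i\delta\le\varepsilon^2/2$, $i\ge0$, at most $C\varepsilon^2d^{-1}\log(1/\delta)$ vertices satisfy $|P_Ev|\ge\sigma+2d$.

For (a), fix a unit vector $f$. The expected number of vertices with $\langle f,v\rangle\ge\sigma-\delta$ is at least $e^{cn}$ for some $c=c(\delta)>0$ and all large $n$. So there is no such vertex with probability at most $\exp(-e^{cn})$. A union bound over a $\delta$-net of the sphere with at most $(3/\delta)^n$ points gives (a).

For (b), note that $1-(\sigma+d)^2\le\varepsilon^2-d$. By (6.1), for fixed $E$ the expected number of vertices with $|P_Ev|\ge\sigma+d$ is at most $\exp(-nd/(2\varepsilon^2)+o(n))$. By independence, the probability that there are $M$ or more is at most the $M$th power of this quantity. The $m$-dimensional subspaces have a $\delta$-net, in the metric $\|P_E-P_{E'}\|$, with at most $(C/\delta)^{mn}$ elements. Take $M=\lceil4m\varepsilon^2d^{-1}\log(C/\delta)\rceil$. A union bound over the net and the finitely many $d$ gives (b).

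Fix vertices satisfying (a) and (b), and a strictly convex body $D$ with $K\subset D\subset K+\delta B^n$. Given $E$, call a vertex *high* if $|P_Ev|\ge\sigma+2\delta$. Since $1-\sigma\le\varepsilon^2$, each high vertex satisfies $\sigma+2d\le|P_Ev|<\sigma+4d$ for some $d$ as in (b). The unit vectors $f\in E$ with $\langle f,v\rangle\ge\sigma-2\delta$ then form a cap of normalized measure at most $Cd^{(m-1)/2}$. By (b), the total measure of these caps is at most

$$C\varepsilon^2\log(1/\delta)\sum_dd^{(m-3)/2}\le C\delta^{2\alpha}\log^2(1/\delta)\max\{1,\delta^{(m-3)/2}\}.$$

By the assumption on $\alpha$, this is less than $1$ for small $\delta$.

Choose a unit vector $f\in E$ outside these caps, and a vertex $v$ maximizing $f$ on $K$. By (a), $\langle f,v\rangle\ge\sigma-2\delta$, so $v$ is not high. The point $u:=(\sigma-2\delta)P_Ev/|P_Ev|$ lies in $K$, and

$$|P_E(u-v)|\le4\delta,\qquad|u-v|\ge\sqrt{1-(\sigma+2\delta)^2}\ge\varepsilon/2.$$

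Since $\max_Df\le\langle f,v\rangle+\delta$, there is $y\in D$ such that $P_Ey$ is a boundary point of $P_ED$ in $E$ and $|P_E(y-v)|\le\delta$. Take for $x$ whichever of $u$ and $v$ is farther from $y$. ∎

THEOREM 6.1. *Let $X$ be a separable infinite dimensional Banach space and let $m\ge2$. There is a norm compact convex set $A\subset X$ such that, for every surjective $\Lambda\in L(X,\mathbb R^m)$, the system $\Lambda x=b$, $x\in A$, has no uniform error bound of order greater than $\max\{0,(3-m)/4\}$.*

*Proof.* Let $\{v_i\}$ be dense in $X$, and let $\alpha_j<1/2$ decrease strictly to $\max\{0,(3-m)/4\}$. We construct operators $T_j:\mathbb R^{n_j}\to X$ inductively. Let $Y_j$ be the span of the ranges of $T_1,\dots,T_{j-1}$.

Since $X$ is infinite dimensional, there is a finite dimensional subspace $H_j$ with $H_j\cap Y_j=\{0\}$ and $d(v_i,H_j)<1/j$ for $i\le j$. Write $X=Y_j\oplus H_j\oplus Z_j$ with $Z_j$ closed. Fix an isomorphism $T':\mathbb R^k\to H_j$ of norm at most $1/2$. By Dvoretzky's theorem (cf. [15]), for every $n>k$ there is $T'':\mathbb R^{n-k}\to Z_j$ with $|u|/4\le\|T''u\|\le|u|/2$. Then $T_j(u',u''):=T'u'+T''u''$ satisfies

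$$\|T_j\|\le1,\qquad d(T_ju,Y_j)\ge\gamma_j|u|\quad\forall u\in\mathbb R^n. \tag{6.2}$$

Here $\gamma_j>0$ depends only on $T'$ and the decomposition, and not on $n$ or $T''$.

Choose $\delta_j<1/j$ so small that Lemma 6.1 applies with $\alpha_j$ and that $\delta_j^{1/j}\le2^{-j}\gamma_j/4$. Then choose $n=n_j>k$ and a body $D_j$ as in that lemma, and define $T_j$ as above. The set

$$A:=\sum_{j\ge1}2^{-j}T_j(D_j)$$

is compact and convex.

Let $\Lambda$ be surjective. Some $m$ of the vectors $\Lambda v_i$ are linearly independent, so there is $j_0$ such that $\Lambda T_j$ is surjective for all $j\ge j_0$. Fix such a $j$, and apply Lemma 6.1 to $E:=(\Lambda T_j)^*(\mathbb R^m)$. We get $x,y\in D_j$, where $y$ maximizes $(\Lambda T_j)^*z$ for some $z\ne0$.

For each $i$ let $y_i$ maximize $(\Lambda T_i)^*z$ on $D_i$. By strict convexity $y_i$ is unique for $i\ge j$, and $y_j=y$. Put $a:=\sum_i2^{-i}T_iy_i$ and $b:=\Lambda a$. Every point of $S_\Lambda(b)$ maximizes $\langle z,\Lambda\,\cdot\rangle$ on $A$, so $S_\Lambda(b)\subset a+Y_j$.

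The point $a':=a+2^{-j}T_j(x-y)$ lies in $A$. Since $\Lambda T_j=\Lambda T_jP_E$, Lemma 6.1 and (6.2) give

$$|\Lambda a'-b|\le5\|\Lambda\|\delta_j,\qquad d(a',S_\Lambda(b))\ge\delta_j^{\alpha_j+1/j}.$$

Letting $j\to\infty$ excludes every order greater than $\lim_j\alpha_j$. ∎

Surjective operators form a nonempty open subset of $L(X,\mathbb R^m)$. So the examples in Theorems 5.1 and 6.1 rule out a dense set of good perturbations, and we arrive at the following classification.

THEOREM 6.2. *Let $1<p<\infty$, $m\ge1$ and $r=\max\{p,2\}$.*

(i) *Let $X=\ell^p$ or $L^p[0,1]$, and let $\alpha>0$. The operators $\Lambda$ for which* (GEC$_\Lambda$) *has a uniform error bound of order $\alpha$ are dense, for all closed convex $F$ and $A$, if and only if*

$$\alpha\le1-\frac{(m+1)(r-1)}{2r}.$$

(ii) *Let $X=\ell^p$. If $m<(p+1)/(p-1)$, then for all closed convex $F$ and $A$ a uniform error bound holds for a residual set of $\Lambda$. If $m>(p+1)/(p-1)$, there is an equivalent norm with unit ball $A$ such that $\Lambda x=b$, $x\in A$, has a uniform error bound for no surjective $\Lambda$.*

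*Proof.* Sufficiency in (i) is Theorem 3.1 with $q=r/(r-1)$. For necessity when $p\ge2$, apply Theorem 5.1 to disjointly supported unit vectors. When $p<2$ and $m\ge2$, apply Theorem 6.1. When $p<2$ and $m=1$, take $F\equiv\{0\}$ and let $A$ be a Euclidean disc in a two dimensional subspace. No functional that is nonzero on this subspace admits an order above $1/2$.

For (ii), note that $(p+1)/(p-1)=2q-1$, where $q$ is conjugate to $p$. The first assertion follows from Theorem 4.1 and $\bar\rho(t)\le t^q/q$. The second follows from Theorem 5.1. ∎

*Remark* 6.1. Part (ii) does not cover the case $m=(p+1)/(p-1)$, which includes three equations in Hilbert space. Part (i) shows that no Hölder order can be guaranteed there. We have not been able to decide whether a uniform error bound with a slower modulus is always generic in that case.
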